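# One Parity per Request: Log-Odds Optimal Codes for Overlapping Files in DNA-Based Data Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a DNA database should be encoded when users request overlapping parts of it, such as one file, another file, or both. Columns of a $k\times n$ generator matrix are drawn at random until they span the requested symbols. We charge each request a harmonic form of the log-odds of the fraction of strands seen by then. At high coverage, this cost approaches the expected coverage depth.

For this cost, we solve the problem exactly at every length, provided that the request probabilities are multiples of $1/(n-k)$. An optimal code stores the information symbols and, for each $1/(n-k)$ of demand, one generic parity on the requested set. It exists over all sufficiently large fields, and no linear code over any finite field does better. We also characterize equality. For disjoint files and large fields, local MDS codes are optimal under arbitrary request probabilities. That statement fails for the expected retrieval time, for which we obtain approximate optimality. Finally, we determine the optimal logarithmic cost of every request distribution as $n\to\infty$, and deduce a sharp Kraft inequality for file retrieval.

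## I. Introduction

A DNA-based storage system keeps its data in an unordered pool of short strands. The sequencer returns random strands, so the effort of reading part of the data depends on how the whole pool was encoded. In the standard model, $k$ information symbols are encoded linearly into $n$ strands, which are drawn uniformly with replacement.

Bar-Lev et al. [1] introduced this model and proved that MDS codes minimize the expected time to recover the entire database. Retrieval of a single symbol was developed in [1], [2], with recent asymptotic bounds for symmetric ensembles in [3], [4].

Between these extremes, Abraham et al. [5] showed that, for equal files, separate MDS codes are at least as good as one systematic MDS code. Bar-Lev [6] formulated the trade-off between two disjoint files of arbitrary sizes. That work compares local MDS codes, global MDS codes, and hybrid codes with *mixed columns*, which involve both files. It also conjectures a hyperbolic bound on the expected retrieval times, a subject pursued in [7]. Gruica, Petrillo, and Zullo [8] consider all requests of a given size, giving bounds and evaluating several code families.

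The comparison in [6] suggests a different question. A local code suits a user who wants one file, and a global code suits a user who wants both. *If both kinds of users occur, how many mixed columns should the code have?* More generally, which code fits a given demand for overlapping sets of symbols?

We answer this question for a *log-odds cost*, defined in Section II. To our knowledge, no exact optimum over all linear codes was previously known for general overlapping demands, under any retrieval cost. Our contributions are as follows.

1. For any list of $n-k$ equally likely requests, the systematic code with one generic parity per request minimizes the average log-odds cost (Theorem 7). It exists for $q>\binom nk$, and the converse holds for every $q$. The codes attaining the bound are characterized by a column counting identity.
2. For any number of disjoint files and arbitrary weights, a local MDS code over a large enough field minimizes the weighted log-odds cost at every length (Theorem 9).
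3. For two files, the latter statement fails for every cost that is increasing and strictly convex on the log-odds scale, including the expected retrieval time (Proposition 10). We bound the possible gain in expected time, both for large requests at high rate and for disjoint files at every rate (Corollaries 11 and 12).
4. With length and field size unrestricted, we determine the optimal logarithmic cost of every request distribution (Theorem 13). For disjoint files this gives a sharp analogue of the hyperbolic bound (Corollary 14).

The codes themselves are the *generalized pyramid codes* of [9], [10], and our counting identity can be read as prescribing Mason's $\alpha$-function [11]. What is new is their optimality. The rule of allocating in proportion to demand is analogous to Kelly's proportional betting [12].

Our converse builds on the second-derivative computation by which Dughmi, Roughgarden, and Yan [13] proved concavity of the expected rank of a Poisson sample. A tangent form of their result is used in [14], and random auxiliary columns are used in [4]. To obtain equality at finite length, we add auxiliary columns at increasing rates and exploit the integrality of column counts.

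Section II gives the definitions, and Section III states the problem. Section IV proves the lower bound, and Section V shows that it is attained. Section VI treats expected retrieval times, Section VII treats the limit $n\to\infty$, and Section VIII concludes.

## II. Definitions and Preliminaries

We write $[m]=\{1,\dots,m\}$ and $H_m=\sum_{i=1}^m 1/i$, with $H_0=0$. Euler's constant is $\gamma$.

### A. Encoding Model and Retrieval Costs

A code is given by a rank-$k$ matrix $G\in\mathbb F_q^{k\times n}$ with columns $g_1,\dots,g_n$.

**Definition 1 (Request and Demand).** A *request* is a subspace $Q=\langle e_i:i\in I\rangle$ with $\emptyset\ne I\subseteq[k]$. A *demand* is a list $\mathcal D=(Q_1,\dots,Q_r)$ of requests, with overlaps and repetitions allowed.

Let $\tau_Q$ be the number of draws until the drawn columns span a space containing $Q$. Let $\sigma_Q$ be the number of distinct indices among these draws. The expected retrieval time is $E_Q(G)=\mathbb E[\tau_Q]$.

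**Definition 2 (Costs).** The *log-odds cost* and the *logarithmic cost* of $Q$ are, respectively,
$$C_Q(G)=\mathbb E\big[H_{\sigma_Q-1}-H_{n-\sigma_Q}\big],\qquad K_Q(G)=\mathbb E\big[H_{\tau_Q-1}\big].$$

It is convenient to draw each column at the times of an independent rate-one Poisson process. Time $t$ is then the mean number of reads per strand, that is, the coverage depth. Let $V_t$ be the span at time $t$, and put
$$T_Q=\min\{t:Q\subseteq V_t\},\qquad U_Q=1-e^{-T_Q},\qquad \ell(t)=\ln(e^t-1).$$
Thus $\ell(t)$ is the log-odds that a given strand has been seen by time $t$.

Let $\alpha_Q(s)$ count the $s$-subsets of $[n]$ that recover $Q$. The following lemma is proved in the Appendix.

**Lemma 1.** *We have $E_Q=n\,\mathbb E[T_Q]=n\,\mathbb E[H_n-H_{n-\sigma_Q}]$ and $C_Q=\mathbb E[\ell(T_Q)]$. Moreover,*
$$\frac{E_Q}{n}-C_Q=\mathbb E[-\ln U_Q],\qquad 0\le C_Q+\ln n+\gamma-K_Q\le\frac{E_Q}{n},\tag{1}$$
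*and, for $n\ge2$,*
$$C_Q=H_{n-1}-\frac1{n-1}\sum_{s=1}^{n-1}\frac{\alpha_Q(s)}{\binom{n-2}{s-1}}.\tag{2}$$

By (1), $C_Q$ is close to the expected coverage depth $E_Q/n$ when retrieval needs most of the strands. It is close to a shift of $K_Q$ when retrieval needs few of them. Formula (2) parallels the subset counting formula for $E_Q$ in [2].

We also use the standard logarithmic moments of the beta distribution. If $U$ is the $s$-th smallest of $m$ independent uniform variables on $[0,1]$, then
$$\mathbb E[\ln U]=H_{s-1}-H_m,\qquad \mathbb E[\ln(1-U)]=H_{m-s}-H_m.\tag{3}$$

### B. Column Counting and Generic Vectors

As in [6], $\mathcal L(G)$ is the set of subspaces spanned by columns of $G$, including $\{0\}$, and $N(V)$ is the number of columns lying in $V$. For a demand $\mathcal D$, put
$$D(V)=|\{j\in[r]:Q_j\subseteq V\}|.$$

Extending the field preserves ranks and inclusions, so we may adjoin indeterminates to $\mathbb F_q$. A *generic vector* of $Q=\langle e_i:i\in I\rangle$ is $y=\sum_{i\in I}\xi_ie_i$, with new indeterminates for each such vector.

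The rank of a family of generic vectors depends only on their supports, and not on $q$. Indeed, the nonzero terms in the expansion of any minor are distinct monomials.

**Lemma 2.** *Let $y$ be a generic vector of $Q$, and let $V$ be spanned by vectors not involving its indeterminates. Put $\delta=\dim(V+Q)-\dim V$.*

*(a) $y\in V$ if and only if $Q\subseteq V$.*

*(b) If $\delta\le1$, then $V+\langle y\rangle=V+Q$.*

*(c) If $\delta\ge2$, then every vector of $V+\langle y\rangle$ not involving the indeterminates of $y$ lies in $V$. In particular, $V+\langle y\rangle$ and $V$ contain the same requests.*

*Proof.* The space $V$ is cut out by linear forms whose coefficients do not involve the $\xi_i$. Such a form vanishes on $y$ exactly when it vanishes on every $e_i$, $i\in I$. This proves (a), and (b) follows.

For (c), suppose that such a vector $x$ lies outside $V$. Then $y\in V+\langle x\rangle$. By (a), $Q\subseteq V+\langle x\rangle$, so $\delta\le1$. ∎

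## III. Motivation and Problem Formulation

Suppose first that the symbols are partitioned into files $F_1,\dots,F_f$ of sizes $s_1,\dots,s_f$. A *local MDS code* encodes $F_i$ separately by an MDS code of length $n_i=s_i+r_i$, where $\sum_i n_i=n$. Then $U_{F_i}$ is the $s_i$-th smallest of $n_i$ uniform variables, and (3) gives
$$C_{F_i}=H_{s_i-1}-H_{r_i},\qquad E_{F_i}=n(H_{n_i}-H_{r_i}).\tag{4}$$
Once users may request several files together, other codes can do better.

**Example 1.** Let $k=2$ and $n=5$, with equally likely requests $F_1=\langle e_1\rangle$, $F_2=\langle e_2\rangle$, and $F_1+F_2$. Formula (2) gives the following values.

| Code | $12C_{F_1}$ | $12C_{F_2}$ | $12C_{F_1+F_2}$ | Total |
|---|---|---|---|---|
| Local MDS: $e_1,e_1,e_1,e_2,e_2$ | $-18$ | $-12$ | $-5$ | $-35$ |
| Systematic global MDS | $-13$ | $-13$ | $-10$ | $-36$ |
| Hybrid: $e_1,e_2,e_1,e_2,e_1+e_2$ | $-15$ | $-15$ | $-8$ | $-38$ |

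The hybrid code, which appears in [2] and [6], has the lowest total. Its three parity columns are supported exactly on the three requests.

**Problem 1 (Coding for a Demand).** Given $\mathcal D=(Q_1,\dots,Q_r)$ and $n=k+r$, determine the codes that minimize $\sum_{j=1}^rC_{Q_j}(G)$.

Since repetitions are allowed, this covers every request distribution whose probabilities are multiples of $1/(n-k)$. The solution is described by the following property.

**Definition 3 (Matched Code).** A rank-$k$ matrix $G$ is *matched* to $\mathcal D$ if

- **(M1)** $Q_j\in\mathcal L(G)$ for every $j$;
- **(M2)** $N(V)=\dim V+D(V)$ for every $V\in\mathcal L(G)$.

Thus each spanned subspace holds as many redundant columns as requests. In particular, a matched code has no zero column and has length $k+r$.

## IV. A Lower Bound via Column Geometry

Fix a demand $\mathcal D$ and a code $G$ of any length. Let $R(t)=\mathbb E[\dim V_t]$, and define
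$$\Phi_G(t)=R(t)+(e^t-1)\Big(\sum_{j=1}^r\Pr[T_{Q_j}>t]-R'(t)\Big).$$
We bound $\Phi_G$ by gradually replacing the drawn columns with generic vectors of the requests.

For each $j$, let $d_j=\dim Q_j$ and fix generic vectors $y_{j,1},\dots,y_{j,d_j}$ of $Q_j$. Together they span $Q_j$. A *state* is a pair $(S,\mathbf a)$ with $S\subseteq[n]$ and $a_j\in\{0,\dots,d_j\}$. Its span is
$$V=\langle g_c:c\in S\rangle+\langle y_{j,b}:j\in[r],\ b\le a_j\rangle.$$

A *cover* of the state is a subspace $W\supset V$ of dimension $\dim V+1$. For a cover, put
$$x_W=N(W)-N(V),\qquad m_W=\sum_{j:\,V+Q_j=W}(a_j+1).$$
Here $N$ counts only columns of $G$. Only finitely many covers have $(x_W,m_W)\neq(0,0)$.

**Theorem 3.** *There is a function $Y_{\mathcal D}$, depending only on the demand, such that*
$$\Phi_G(t)\ge Y_{\mathcal D}(t)\tag{5}$$
*for every $t>0$ and every rank-$k$ matrix $G$, of any length and over any finite field. Equality holds at a given $t$ if and only if*
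$$x_W-m_W\in\{0,1\}\quad\text{for every cover of every state.}\tag{6}$$

*Proof.* Consider two Markov generators on the finite set of states.

- The generator $A$ adds each index to $S$ at rate $1$.
- The generator $B$ increases each $a_j<d_j$ by one at rate $a_j+1$.

They act on different coordinates, so they commute. Let $\mathrm{rk}$ be the function assigning $\dim V$ to a state.

Fix a state. Put $\delta_j=\dim(V+Q_j)-\dim V$ and $u=\sum_{j:\delta_j\ge2}(a_j+1)$. If $\delta_j\ge1$, then $a_j<d_j$, and the next generic vector of $Q_j$ raises the rank by Lemma 2(a). If $\delta_j=0$, no such vector raises it. Hence
$$A\,\mathrm{rk}=n-N(V)=\sum_Wx_W,\qquad B\,\mathrm{rk}=\sum_{j:\,Q_j\not\subseteq V}(a_j+1)=u+\sum_Wm_W.$$

Exactly $x_W$ columns move the span from $V$ to $W$. Such a move lowers $A\,\mathrm{rk}$ by $x_W$ and lowers $B\,\mathrm{rk}$ by $m_W$. Therefore
$$A^2\mathrm{rk}=-\sum_Wx_W^2,\qquad AB\,\mathrm{rk}=-\sum_Wx_Wm_W.$$

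Next, consider the effect on $B\,\mathrm{rk}$ of increasing $a_j$.

- If $\delta_j=0$, nothing changes.
- If $\delta_j=1$, the span becomes $W=V+Q_j$ by Lemma 2(b), and $B\,\mathrm{rk}$ falls by $m_W$.
- If $\delta_j\ge2$, no new request is recovered, by Lemma 2(c). The term $a_j+1$ rises by one, and so does $B\,\mathrm{rk}$.

Weighting these changes by their rates gives $B^2\mathrm{rk}=u-\sum_Wm_W^2$. Combining the five identities, we obtain
$$\Delta:=(B-A)\,\mathrm{rk}-(B-A)^2\,\mathrm{rk}=\sum_W(x_W-m_W)(x_W-m_W-1).$$
Each summand is a product of consecutive integers. Thus $\Delta\ge0$, and $\Delta$ vanishes at all states exactly when (6) holds.

For $0\le v\le t$, start at $(\emptyset,\mathbf 0)$, run $A$ for time $t-v$, and run $B$ for time $v$. Write $\mathbb E_v$ for expectation over the resulting state, and let
$$\phi(v)=\mathbb E_v[\mathrm{rk}]=\big(e^{(t-v)A+vB}\,\mathrm{rk}\big)(\emptyset,\mathbf 0).$$
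Since $A$ and $B$ commute, $\phi'(v)-\phi''(v)=\mathbb E_v[\Delta]\ge0$. Hence $e^{-v}\phi'(v)$ is nonincreasing, and
$$\phi(t)\le\phi(0)+(e^t-1)\phi'(0).\tag{7}$$

Here $\phi(0)=R(t)$ and $\phi'(0)=\sum_j\Pr[T_{Q_j}>t]-R'(t)$, so the right side of (7) is $\Phi_G(t)$. The left side is the expected rank of generic vectors alone. It depends only on $\mathcal D$ and $t$, and we call it $Y_{\mathcal D}(t)$.

Finally, equality in (7) holds exactly when $\mathbb E_v[\Delta]=0$ for all $0<v<t$. Every state has positive probability for such $v$, so this is equivalent to (6). ∎

## V. Constructions and Finite-$n$ Achievability

### A. One parity per request

**Lemma 4.** *Let $G$ be matched to $\mathcal D$, where the entries of $G$ may involve indeterminates. Let $Q\in\mathcal L(G)$ be a request and $y$ a new generic vector of $Q$. Then $[G\mid y]$ is matched to $(\mathcal D,Q)$.*

*Proof.* Condition (M1) is immediate. For $V\in\mathcal L(G)$ we have $V+Q\in\mathcal L(G)$. By Lemma 2(b), every member of $\mathcal L([G\mid y])$ therefore has one of two forms.

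The first is $V\in\mathcal L(G)$. By Lemma 2(a), the new column lies in $V$ exactly when the new request does, so (M2) persists.

The second is $V+\langle y\rangle$, with $V\in\mathcal L(G)$ and $\dim(V+Q)\ge\dim V+2$. By Lemma 2(c), this space has one more column than $V$, one more dimension, and the same requests. Hence (M2) holds again. ∎

**Proposition 5.** *Let $n=k+r$ and $q>\binom nk$. For every demand of $r$ requests, there is a matched matrix*
$$G_{\mathcal D}=[I_k\mid y_1\ \cdots\ y_r]\in\mathbb F_q^{k\times n},\qquad y_j\in Q_j,$$
*in which every set of columns has the same rank as for generic $y_j$.*

*Proof.* The matrix $I_k$ is matched to the empty demand, and every request belongs to $\mathcal L(I_k)$. Repeated use of Lemma 4 proves the claim for generic $y_j$.

The parity block has at most $\binom nk$ nonzero minors, each of degree at most one in every indeterminate. Their product has degree less than $q$ in each indeterminate, so it is nonzero at some point over $\mathbb F_q$. This substitution preserves the rank of every set of columns. Since the requests are spanned by systematic columns, it also preserves (M1) and (M2). ∎

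### B. Optimality of matched codes

**Lemma 6.** *Every matched code satisfies (6). Conversely, a code of length $k+r$ with no zero column that satisfies (6) is matched.*

*Proof.* Let $G$ be matched, and fix a state $(S,\mathbf a)$ with span $V$. Append the generic vectors of this state to $G$, obtaining $G'$. By Lemma 4, $G'$ is matched to the demand in which entry $j$ is repeated $a_j+1$ times.

We have $V\in\mathcal L(G')$. By (M1), every cover $W$ with $(x_W,m_W)\ne(0,0)$ also belongs to $\mathcal L(G')$. All appended vectors lie in $V$. Subtracting (M2) for $V$ from (M2) for $W$ therefore gives $x_W=1+m_W$, which proves (6).

For the converse, consider a maximal chain in $\mathcal L(G)$. It has $k$ steps, and along it $N-D$ grows from $0$ to $n-r=k$. By (6) with $\mathbf a=\mathbf 0$, each step contributes at most one, so each contributes exactly one. Every member of $\mathcal L(G)$ lies on such a chain, which proves (M2).

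Suppose that (M1) fails for $Q_j$. Let $S$ index the columns lying in $Q_j$, and let $c<d_j$ be their rank. Take $a_j=d_j-1-c$, with all other counters zero. By Lemma 2(a), this state spans a hyperplane of $Q_j$. The cover $W=Q_j$ has $x_W=0$ and $m_W\ge1$, contradicting (6). ∎

We can now solve Problem 1.

**Theorem 7.** *Let $G^\star$ be matched to $\mathcal D=(Q_1,\dots,Q_r)$. Every rank-$k$ matrix $G$, of any length $n$ and over any finite field, satisfies*
$$n+\sum_{j=1}^rC_{Q_j}(G)\ \ge\ (k+r)+\sum_{j=1}^rC_{Q_j}(G^\star).\tag{8}$$
*For $n=k+r$, equality holds if and only if $G$ is matched to $\mathcal D$.*

*Proof.* Put $p(t)=1-e^{-t}$ and $\kappa(t)=e^t/(e^t-1)^2$. Since $\ell'=1/p$, differentiation gives
$$\kappa(t)\Phi_G(t)=-\Big(\frac{R(t)}{p(t)}\Big)'+\ell'(t)\sum_j\Pr[T_{Q_j}>t].$$
For $\varepsilon>0$, it follows that
$$\int_\varepsilon^\infty\kappa\,\Phi_G\,dt=\frac{R(\varepsilon)}{p(\varepsilon)}-k+\sum_j\mathbb E\big[\max\{\ell(T_{Q_j}),\ell(\varepsilon)\}\big]-r\,\ell(\varepsilon).$$

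As $\varepsilon\to0$, the ratio $R(\varepsilon)/p(\varepsilon)$ tends to $R'(0)$, which is the number $n_+$ of nonzero columns. The expectations tend to $C_{Q_j}(G)$, because $\ell(T_{Q_j})$ is integrable.

By Theorem 3 and Lemma 6, $\Phi_{G^\star}=Y_{\mathcal D}$. Subtracting the same identity for $G^\star$ cancels the term $r\,\ell(\varepsilon)$. In the limit,
$$n_+-(k+r)+\sum_j\big(C_{Q_j}(G)-C_{Q_j}(G^\star)\big)=\int_0^\infty\kappa\,(\Phi_G-Y_{\mathcal D})\,dt\ \ge\ 0.$$
This proves (8). Equality holds exactly when $n_+=n$ and (6) holds. For $n=k+r$, Lemma 6 identifies these codes as the matched ones. ∎

In particular, every generalized pyramid code is optimal for the demand formed by the supports of its own parities. The theorem also answers the question about mixed columns.

**Corollary 8.** *Let $F_1,F_2$ be complementary files, and let $q>\binom nk$. Suppose that $F_1$, $F_2$, and $F_1+F_2$ are requested in proportions $r_1:r_2:r_0$, where $r_1,r_2\ge1$ and $r_0\ge0$ are integers with sum $n-k$. Then every code minimizing the average log-odds cost has $s_i+r_i$ columns in $F_i$ and exactly $r_0$ mixed columns.*

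*Proof.* By Proposition 5 and Theorem 7, every optimal code is matched. Apply (M1) and (M2) to $F_1$ and $F_2$. ∎

Thus the fraction of the redundancy spent on mixed columns equals the probability that a user wants both files.

### C. Disjoint files with arbitrary weights

For disjoint files, the divisibility condition on the probabilities can be removed. Let $\bar H$ be the piecewise linear function on $[0,\infty)$ with $\bar H(m)=H_m$ at the integers.

**Theorem 9.** *Let $F_1,\dots,F_f$ partition the symbols. For every rank-$k$ matrix $G\in\mathbb F_q^{k\times n}$, there are reals $\rho_i\ge0$ with $\sum_i\rho_i=n-k$ such that*
$$C_{F_i}(G)\ge H_{s_i-1}-\bar H(\rho_i)\qquad\text{for all }i.\tag{9}$$
*The vector of right sides is a convex combination of cost vectors of local MDS codes of length $n$. Hence, for $q>\binom nk$ and any weights $w_i\ge0$, a local MDS code minimizes $\sum_iw_iC_{F_i}$.*

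*Proof.* Define $\rho_i$ by $\bar H(\rho_i)=\max\{0,H_{s_i-1}-C_{F_i}(G)\}$, and put $r_i=\lceil\rho_i\rceil$. Let $\mathcal D$ contain $r_i$ copies of $F_i$. Over a large field, $G_{\mathcal D}$ is a local MDS code with redundancies $r_i$.

For $r_i\ge1$, the function $\bar H$ has slope $1/r_i$ on $[r_i-1,r_i]$. Therefore (4) gives
$$r_i\big(C_{F_i}(G)-C_{F_i}(G_{\mathcal D})\big)=r_i\big(H_{r_i}-\bar H(\rho_i)\big)=r_i-\rho_i.$$
This also holds when $r_i=0$. Substituting into (8) yields $\sum_i\rho_i\le n-k$. Increasing some $\rho_i$ to reach equality preserves (9).

Since its sum is an integer, $(\rho_i)$ is a convex combination of integer vectors with the same sum whose $i$-th entries lie in $\{\lfloor\rho_i\rfloor,\lceil\rho_i\rceil\}$. The function $\bar H$ is affine between consecutive integers, so (4) completes the proof. ∎

**Remark 1.** By (4), the $a$-th parity of file $i$ lowers the weighted cost by $w_i/a$. An optimal allocation therefore selects the $n-k$ largest such quotients. This is the D'Hondt rule for apportioning seats.

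## VI. Consequences for the Expected Retrieval Time

We first show that Theorem 9 depends on the choice of cost. For a cost $\mathbb E[h(\sigma_Q)]$, put
$$\omega(t)=t(n-t)\big(h(t+1)-h(t)\big),\qquad t\in[n-1].$$
The log-odds cost has $\omega\equiv n$, so $\omega/n$ is the slope of $h$ on the log-odds scale. By Lemma 1, the expected retrieval time has $\omega(t)=nt$. The next result is proved in the Appendix.

**Proposition 10.** *Let $n>k$ and $q>\binom nk$, and suppose that $\omega$ is positive and strictly increasing. For every partition into two files, there are weights $w_1,w_2>0$ and a code with one mixed column for which $\sum_iw_i\mathbb E[h(\sigma_{F_i})]$ is smaller than for every local MDS code of length $n$.*

Nevertheless, our exact results limit the gain in expected time. The first bound concerns overlapping requests at high rate.

**Corollary 11.** *Let $n=k+r$ with $r\ge1$, and suppose that every request in $\mathcal D$ has dimension at least $s$. Every code $G$ of length $n$ satisfies*
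$$\frac1r\sum_j\frac{E_{Q_j}(G)}n\ \ge\ \frac1r\sum_j\frac{E_{Q_j}(G_{\mathcal D})}n-\frac{r+1}s.$$

*Proof.* By (1), $E_{Q_j}(G)/n\ge C_{Q_j}(G)$.

For $G_{\mathcal D}$, project onto $Q_j$, as in [6]. Recovery requires at least $d_j$ columns from among the $d_j$ systematic columns of $Q_j$ and the $r$ parities. Thus $U_{Q_j}$ is at least the $d_j$-th smallest of $d_j+r$ uniform variables. By (1) and (3),
$$\frac{E_{Q_j}(G_{\mathcal D})}n-C_{Q_j}(G_{\mathcal D})\le H_{d_j+r}-H_{d_j-1}\le\frac{r+1}s.$$
Now apply Theorem 7. ∎

So when $r=o(s)$, one parity per request minimizes the average expected coverage depth up to an additive $o(1)$. For disjoint files there is a bound at every rate.

**Corollary 12.** *Let $G_{\rm Local}$ be a local MDS code with block lengths $n_1,\dots,n_f$. For every code $G$ of the same length $n$, some file satisfies*
$$E_{F_i}(G)>E_{F_i}(G_{\rm Local})-\frac n{2n_i}.$$
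*In particular, for two equal files and even $n$, the balanced local MDS code is within one read of minimizing $\max\{E_{F_1},E_{F_2}\}$.*

*Proof.* Put $r_i=n_i-s_i$. In Theorem 9, some $i$ has $\rho_i\le r_i$. Since $\ell$ is concave,
$$\ell\big(E_{F_i}(G)/n\big)\ge C_{F_i}(G)\ge H_{s_i-1}-H_{r_i}.$$
We use the classical bounds $H_m>\gamma+\ln(m+\frac12)$ for $m\ge0$ and $H_m<\gamma+\ln m+\frac1{2m}$ for $m\ge1$. Inverting $\ell$ gives
$$\frac{E_{F_i}(G)}n\ \ge\ \ln\big(e^{H_{r_i}}+e^{H_{s_i-1}}\big)-H_{r_i}\ >\ \gamma+\ln n_i-H_{r_i}\ >\ H_{n_i}-H_{r_i}-\frac1{2n_i}.$$
Comparison with (4) proves the claim. ∎

## VII. Asymptotic Analysis

Let $w$ be any probability distribution on requests. Consider the process in which each draw selects a request according to $w$ and returns a new generic vector of it. For $w_Q>0$, let $\tau_Q^w$ be the number of draws needed to recover $Q$. Define
$$\mathcal H(w)=\sum_{Q:\,w_Q>0}w_Q\,\mathbb E\big[H_{\tau_Q^w-1}\big].$$

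**Theorem 13.** *For every request distribution $w$,*
$$\inf_G\ \sum_Qw_QK_Q(G)=\mathcal H(w),$$
*where $G$ ranges over rank-$k$ matrices of all lengths over all finite fields.*

*Proof.* For each large $\nu$, choose a demand $\mathcal D_\nu$ of $\nu-k$ requests from the support of $w$, with frequencies tending to $w$. Let $G_\nu=G_{\mathcal D_\nu}$, and fix $Q$ with $w_Q>0$.

For fixed $t$, the first $t$ draws from $G_\nu$ are distinct parities with probability tending to one. Their requests converge in distribution to independent samples from $w$. By Proposition 5, $\tau_Q(G_\nu)$ therefore converges in distribution to $\tau_Q^w$.

Any $\dim Q$ parities assigned to $Q$ span it. For large $\nu$, until that many have appeared, each draw supplies a new one with probability at least $w_Q/2$. Hence $\tau_Q(G_\nu)$ is stochastically bounded by a fixed sum of geometric variables. It follows that $E_Q(G_\nu)$ is bounded and that
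$$K_Q(G_\nu)\longrightarrow\mathbb E\big[H_{\tau_Q^w-1}\big].\tag{10}$$
So the infimum is at most $\mathcal H(w)$.

Conversely, let $G$ have length $n$. Repeating every column $m$ times leaves the distribution of each $\tau_Q$ unchanged, as observed in [6]. Apply Theorem 7 to the repeated matrix and $G_\nu$, with $\nu=mn$. Divide by $\nu-k$, add $\ln\nu+\gamma$ to both sides, and let $m\to\infty$. By (1) and (10), we obtain $\sum_Qw_QK_Q(G)\ge\mathcal H(w)$. ∎

**Corollary 14 (Kraft Inequality).** *For every partition into files and every linear code,*
$$\sum_{i=1}^f\exp\big(H_{s_i-1}-K_{F_i}(G)\big)\le1.\tag{11}$$
*Every vector in $\mathbb R^f$ that gives equality in (11) is a limit of logarithmic cost vectors of local MDS codes.*

*Proof.* Let $w$ be a positive distribution on the files, and place the draws of the generic process at the times of a rate-one Poisson process. The time of draw $t$ has expected logarithm $H_{t-1}-\gamma$. File $i$ is recovered at the $s_i$-th point of a Poisson process of rate $w_i$. Computing the expected logarithm of this time in both ways gives
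$$\mathbb E\big[H_{\tau_{F_i}^w-1}\big]=H_{s_i-1}+\ln(1/w_i).$$
Together with (10), this proves the second claim.

Let $z_i$ be the $i$-th summand in (11). Theorem 13 now reads $\sum_iw_i\ln(z_i/w_i)\le0$. Choosing $w_i=z_i/\sum_jz_j$ gives $\sum_jz_j\le1$. ∎

**Remark 2.** Since $e^{H_{t-1}}\approx e^\gamma(t-\frac12)$, inequality (11) is a geometric-mean counterpart of the bound $s_1/E_1+s_2/E_2\le1$ conjectured in [6]. It needs no exception for single-symbol files. For the hybrid code of Example 1, the hyperbolic sum is $24/23$, while the sum in (11) is $24/25$.

## VIII. Conclusion

Under the log-odds cost and over large fields, the best linear code for a list of $n-k$ requests gives each request one generic parity. Local MDS codes, global MDS codes, and the pyramid codes between them are all instances of this rule. Several directions remain open.

**General probabilities at finite length.** For overlapping requests, our exact result requires probabilities that are multiples of $1/(n-k)$. We do not know whether a generalized pyramid code is optimal for all other probabilities.

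**Small fields.** The bound (8) holds over every finite field, but at length $k+r$ it is strict when no matched code exists. The optimum in that case is not determined here.

**Other costs.** For the expected retrieval time we prove only approximate optimality, and we do not decide the hyperbolic conjecture of [6]. Proposition 10 also leaves open whether local MDS codes remain optimal for all costs with positive, nonincreasing $\omega$.

## Appendix

*Proof of Lemma 1.* The sequence of drawn indices is independent of the draw times, which form a Poisson process of rate $n$. Given $\tau_Q=t$, the variable $nT_Q$ is therefore a sum of $t$ independent unit exponentials. This gives $n\,\mathbb E[T_Q]=E_Q$ and $\mathbb E[\ln(nT_Q)]=K_Q-\gamma$.

Applying $t\mapsto1-e^{-t}$ to the first arrival times of the columns gives $n$ independent uniform variables. Their relative order determines $\sigma_Q$ and is independent of their sorted values. Given $\sigma_Q=s$, the variable $U_Q$ is the $s$-th smallest of them.

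Now $T_Q=-\ln(1-U_Q)$ and $\ell(T_Q)=\ln U_Q-\ln(1-U_Q)$. Hence (3) gives the integrability of $\ell(T_Q)$, the remaining expressions for $E_Q$ and $C_Q$, and the first part of (1). The second part follows from $0\le\ell(t)-\ln t\le t$.

Finally, $\Pr[\sigma_Q\le s]=\alpha_Q(s)/\binom ns$. The function $H_{s-1}-H_{n-s}$ equals $H_{n-1}$ at $s=n$, and its increment from $s$ to $s+1$ is $n/(s(n-s))$. Summation by parts and the identity $s(n-s)\binom ns=n(n-1)\binom{n-2}{s-1}$ give (2). ∎

*Proof of Proposition 10.* Order $n$ items uniformly at random, with $m\ge s_i$ of them marked. Let $\sigma$ be the position of the $s_i$-th marked item, and put $\psi_i(m)=\mathbb E[h(\sigma)]$. This is the cost of $F_i$ in a local MDS code that gives it $m$ columns. For $m\le n-1$, let $X_{i,m}$ be the corresponding position when there are only $n-1$ items.

Marking one more item increases $\Pr[\sigma\le t]$ by the probability that the first $t$ items include the new item and exactly $s_i-1$ old marked items. For $t\le n-1$, this probability is
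$$\frac tn\cdot\frac{n-t}{m-s_i+1}\,\Pr[X_{i,m}=t].\tag{12}$$
Summation by parts gives
$$\psi_i(m)-\psi_i(m+1)=\frac{\mathbb E[\omega(X_{i,m})]}{n(m-s_i+1)}.$$
These differences are positive. They decrease with $m$, since $X_{i,m}$ decreases stochastically. Thus $\psi_i$ is convex.

Choose $n_i\ge s_i$ with $n_1+n_2=n-1$, and set
$$X_i=X_{i,n_i},\qquad w_i=\frac1{\psi_i(n_i)-\psi_i(n_i+1)},\qquad b=w_1\psi_1(n_1)+w_2\psi_2(n_2).$$
The adjacent allocations $(n_1+1,n_2)$ and $(n_1,n_2+1)$ both have weighted cost $b-1$. By convexity, this is the minimum over local MDS codes.

Now take $G_{\mathcal D}$ for the demand with $n_i-s_i$ copies of each $F_i$ and one copy of the whole space. It has $n_i$ columns in $F_i$ and one mixed column.

By Lemma 2, the mixed column completes the recovery of $F_i$ exactly when the other chosen columns include $s_i-1$ from $F_i$ and at least $s_{3-i}$ from the other file. This is the event counted in (12), restricted to $t\ge k$. The weighted cost of the code is therefore $b-\theta_1-\theta_2$, where
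$$\theta_i=\frac{\mathbb E\big[\omega(X_i)\mathbf 1_{\{X_i\ge k\}}\big]}{\mathbb E[\omega(X_i)]}.$$

Any $k-1$ of the $n-1$ unmixed columns recover exactly one file, so $\Pr[X_1\ge k]+\Pr[X_2\ge k]=1$. Both probabilities lie strictly between zero and one, because $X_i=s_i<k$ is possible for each $i$. Since $\omega$ is strictly increasing, $\theta_i>\Pr[X_i\ge k]$. Hence $\theta_1+\theta_2>1$, as required. ∎
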